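# The Price of Gradient Blindness in Likelihood Training of IQP Born Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive search with exact gradients never adds a gate of even order to an instantaneous quantum polynomial (IQP) Born machine that starts from one-qubit gates. We determine what this costs in Kullback-Leibler (KL) divergence, for $n$ qubits and no hidden qubits. Expressivity is barely affected, since gates of odd order approximate every distribution to within $\log 27$. Training, however, fails. Suppose that the angles follow a continuous path of finite divergence, as in gradient flow. Then on every Ising model with bounded total coupling and field per spin, the divergence stays above a constant times $\sum_{i<j}J_{ij}^2$, for every pool and any number of rounds. On lattices at fixed temperature this is linear in $n$, and the total variation distance is exponentially close to one. For weak interactions of bounded order we find the best reachable loss to leading order: the search learns the odd interactions and loses the even ones. On some targets that $n$ odd gates generate exactly, no reachable circuit beats the uniform distribution. The cause is that odd circuits have real amplitudes up to fixed phases, and such training conserves their signs.

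## I. Introduction

An IQP Born machine generates bitstrings by measuring a circuit of commuting gates, and it can be trained on a classical computer [1]. Its gates have to be chosen from exponentially many possibilities. Adaptive algorithms make this choice during training. They begin with a small seed and repeatedly add the candidates whose gradients are largest [2, 3].

Wölckert et al. [4] discovered that the usual seed of one-body gates is blind to every gate of even order, and that it stays blind as the circuit grows. In their experiment with the exact KL divergence, this seed ends at $0.64$. A seed that also contains the Chow-Liu tree ends at $0.119$. Their theorems identify the gates that are lost, but give no bound on the loss. Since $2^{n-1}$ gates remain available, blindness might only lengthen the search.

In this work, we show that it causes a failure that grows with the system, and that missing expressivity is not the reason. The odd gates approximate every target to within a constant divergence (Theorem 4). Yet on every Ising model with bounded total coupling and field per spin, all circuits reachable from the seed have a divergence of at least a constant times $\sum J_{ij}^2$ (Theorem 1). For weakly interacting targets we prove upper and lower bounds that match to leading order (Theorem 2). For two families of zero-field models, the search gains nothing over the uniform distribution (Theorem 3).

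Two facts combine to produce this gap. First, the amplitudes of an odd circuit are real up to fixed phases. They cannot change sign on the data without making the divergence infinite, so the circuit has to approximate the particular state $\sum_x\sqrt{q(x)}\,|x\rangle$, where $q$ is the target. Second, every IQP state has amplitudes of constant modulus in a complementary basis. We prove that for Ising models with extensive couplings, the state above has exponentially small overlap with all states of this kind.

Reachability refers to continuous paths of finite divergence. It covers gradient flow, but not optimizers whose steps jump across infinite loss. Theorem 6 states how many signs such an optimizer would have to change, and it extends the obstruction to finite samples.

Section II fixes the notation, and Sec. III discusses earlier work. Section IV derives the bounds on the loss, and Sec. V examines their cause and their scope. Section VI concludes. The longer proofs are collected in the appendices.

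## II. Preliminaries

### A. Instantaneous quantum polynomial circuits

Let $n\ge2$. We identify a bitstring with the set of its ones and write $v^x=\prod_{j\in x}v_j$. An IQP circuit $U_\theta=\prod_g\exp(\mathrm i\theta_gX^g)$ has the amplitudes $\psi_\theta(x)=\langle x|U_\theta|0^n\rangle$ and the Born distribution $p_\theta=|\psi_\theta|^2$. The order of the gate $g$ is $|g|$. We call a circuit *odd* if all its gates have odd order, and we regard an absent gate as a gate at angle zero.

Diagonalizing the generators gives

$$\sum_x\psi_\theta(x)\zeta^x=e^{\mathrm i\varphi(\zeta)},\qquad\varphi(\zeta)=\sum_g\theta_g\zeta^g,\qquad\zeta\in\{\pm1\}^n.\tag{1}$$

The circuit is odd exactly when $\varphi(-\zeta)=-\varphi(\zeta)$. If the generators are linearly independent over $\mathbb F_2$, the output is $\bigoplus_gb_gg$, where the bits $b_g$ are independent and equal one with probability $\sin^2\theta_g$.

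### B. Loss functions

The training loss is $D(q\|p)=\sum_xq(x)\log(q(x)/p(x))$, with natural logarithms. We also use the overlap $F(q,p)=\sum_x\sqrt{q(x)p(x)}$. It satisfies $D\ge-2\log F$, and the total variation distance satisfies $d_{\rm TV}\ge1-F$.

### C. Adaptive search

ADAPT-IQP [4] alternates between training the current angles and adding gates from a pool at angle zero. The score of a candidate is the absolute value of its loss derivative. The one-body seed consists of the gates $e_1,\dots,e_n$. At any odd circuit, every gate of even order has derivative zero [4, Theorem 2]. With exact gradients, the search from this seed therefore visits only odd circuits.

### D. Ising models

With $s_j=(-1)^{x_j}$, an Ising model is a distribution

$$q(x)\propto\exp\Big(\sum_{i<j}J_{ij}s_is_j+\sum_ih_is_i\Big).$$

Its *width* is $\max_i(|h_i|+\sum_{j\ne i}|J_{ij}|)$, where $J_{ji}=J_{ij}$. We write $\|J\|^2=\sum_{i<j}J_{ij}^2$.

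## III. Related work

The closest work is Ref. [4], which characterizes the visible gates and leaves expressivity aside. Symmetries also exclude operators from adaptive eigensolvers [5], and Li and Cheng [3] observe that real amplitudes make certain gradients of a Born machine vanish. Analyses of trainability study the size of gradients [6, 7] and the cost of estimating the loss [8]. Our lower bounds hold with exact gradients and unlimited time.

It is known that the zeros of real amplitudes divide a likelihood into separate regions. Friedman, Sturmfels and Wiesmann [9] show that a squared linear model has one critical point in each region for generic data. Tang, Khoo and Ying [10] find numerically that real matrix product Born machines become trapped on an Ising ring. The division alone gives no bound on the loss, because every target has a nonnegative square root. Our contribution is to bound the loss over the entire region of the one-body seed, and to compare it with the rest of the model.

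Several tools come from elsewhere. Overlaps with phase states are expressed through an $\ell_1$ norm in work on state synthesis [11]. Lemma 3 is a zero-freeness induction in the manner of Dobrushin and Barvinok [12, 13]. Conditioning an Ising model into a weakly coupled one follows Dagan et al. [14]. Theorem 4(a) combines the choice of signs due to Bang and Nazarov [15] with the storage of real and imaginary parts in one qubit [16].

## IV. Loss of reachable circuits

### A. Conserved signs

**Definition 1 (Reachability).** An odd circuit is *reachable* for $q$ if a continuous path of odd circuits joins it to a circuit of one-body gates, and $D(q\|p_\theta)$ is finite along the whole path.

The path may start from any one-body angles of finite loss and use all $2^{n-1}$ odd gates. It need not decrease the loss. The definition thus includes ADAPT-IQP with any pool, whenever the angles are trained by gradient flow or by steps along which the loss stays finite.

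For a function $f$ on bitstrings, define

$$\tilde f(\zeta)=\sum_xf(x)(\mathrm i\zeta)^x,\qquad\|f\|_Y=\mathbb E_\zeta|\tilde f(\zeta)|,$$

where $\zeta$ is uniform. Up to normalization, $\tilde f$ lists the amplitudes of $f$ in the Pauli $Y$ basis.

Put $r_\theta(x)=\mathrm i^{-|x|}\psi_\theta(x)$. Equation (1) becomes $\tilde r_\theta=e^{\mathrm i\varphi}$. For an odd circuit, $\tilde r_\theta(-\zeta)$ is the complex conjugate of $\tilde r_\theta(\zeta)$, so $r_\theta$ is real. Since $|\tilde r_\theta|=1$, Parseval's identity gives, for every real $f$,

$$\Big|\sum_xf(x)r_\theta(x)\Big|\le\|f\|_Y.\tag{2}$$

**Lemma 1 (Signs).** If a circuit is reachable for $q$, then some odd circuit with the same gates and the same Born distribution has $r_\theta>0$ on the support of $q$.

*Proof.* At the start of the path, $r_\theta(x)=\prod_{j\notin x}\cos\theta_j\prod_{j\in x}\sin\theta_j$. Wherever this is nonzero, its sign is $\pm(-1)^{b\cdot x}$ for a fixed $b$ and a fixed overall sign. On the support of $q$, no amplitude vanishes along the path, so these signs persist. Replacing each $\theta_g$ by $(-1)^{b\cdot g}\theta_g$ multiplies $r_\theta$ by $(-1)^{b\cdot x}$. Adding $\pi$ to one angle multiplies it by $-1$. ∎

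**Lemma 2 (Certificates).** Every circuit reachable for $q$ satisfies $F(q,p_\theta)\le\|\sqrt q\|_Y$. Moreover, for every $f$ that is positive on the support of $q$ and zero elsewhere,

$$D(q\|p_\theta)\ge\mathbb E_q\log\frac{f^2}{q}-2\log\|f\|_Y.\tag{3}$$

*Proof.* Take $r_\theta$ as in Lemma 1. Then $F=\sum_x\sqrt q\,r_\theta$, and Eq. (2) gives the first claim. Next, $D=\mathbb E_q\log(f^2/q)-2\,\mathbb E_q\log(fr_\theta/q)$. By Jensen's inequality and Eq. (2), the last expectation is at most $\log\sum_xfr_\theta\le\log\|f\|_Y$. ∎

### B. Ising targets

**Theorem 1 (Floor).** There is an absolute constant $c>0$ such that every Ising model of width at most $w$ satisfies

$$\|\sqrt q\|_Y\le\exp(-c\,e^{-5w}\|J\|^2).$$

Hence every circuit reachable for $q$ has

$$D(q\|p_\theta)\ge2c\,e^{-5w}\|J\|^2,\qquad d_{\rm TV}(q,p_\theta)\ge1-\exp(-c\,e^{-5w}\|J\|^2).$$

Appendix B1 contains the proof. The graph may be dense, the couplings may have either sign, and the model may lie below a critical temperature. For a ferromagnet or a $\pm J$ spin glass on a lattice at fixed temperature, $w$ is constant and $\|J\|^2$ is proportional to $n$. The model and the target are then almost disjoint throughout the search.

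### C. Weak interactions

For weak interactions we can compute the floor. Let $p_0$ be a product distribution whose bit probabilities lie in $[\beta,1-\beta]$ for some $\beta>0$. Let $y_j$ be the bit $x_j$ standardized to mean zero and variance one under $p_0$. Consider the target

$$q\propto p_0e^H,\qquad H=\sum_{1\le|S|\le k}K_Sy^S,\qquad\max_j\sum_{S\ni j}|K_S|\le w,$$

and put

$$L_{\rm even}=\frac12\sum_{|S|\text{ even}}K_S^2,\qquad L_{\rm odd}=\frac12\sum_{|S|\text{ odd}}K_S^2.$$

**Theorem 2 (Price).** Let $w>0$ be sufficiently small. The bound on $w$ and all constants below depend only on $k$ and $\beta$, and in (b) also on $\Delta$.

(a) We have $D(q\|p_0)=L_{\rm even}+L_{\rm odd}+O(nw^3)$ and

$$\inf_{\theta\text{ reachable}}D(q\|p_\theta)=L_{\rm even}+O(nw^3).$$

(b) Suppose that each qubit lies in at most $\Delta$ sets with $K_S\ne0$. Start ADAPT-IQP from the one-body circuit for $p_0$ with angles in $(0,\pi/2)$, and use the pool of all gates of order at most $k$. Let each round take at least one exact gradient step of fixed size $\eta\in(0,1/4]$. Let it then add the best candidate if its score exceeds $Cw^2$, for a suitable constant $C$. Then every iterate is reachable, and the loss is $L_{\rm even}+O(nw^3)$ in all sufficiently late rounds.

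Appendix B2 contains the proof. The error is of lower order when there are $\Theta(n)$ even interactions of size $\Theta(w)$, since then $L_{\rm even}=\Theta(nw^2)$. The lower bound in (a) is global. It covers large angles and exponentially many gates of any odd order.

### D. Targets without any gain

**Theorem 3 (No gain).** Let $q$ be an Ising model without fields. Suppose that its width is at most $1/32$, or that its couplings form a matching and have arbitrary strength. Then no circuit reachable for $q$ has a smaller divergence than the uniform distribution.

Appendix B3 contains the proof. For these targets, the uniform seed is a stationary point by symmetry. The theorem shows that it is also a global minimum among reachable circuits, so other initial angles do not help. For a matching of $\lfloor n/2\rfloor$ pairs, this minimum tends to $\lfloor n/2\rfloor$ bits as the couplings grow.

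## V. Cause and scope of the floor

### A. Expressivity

**Theorem 4 (Expressivity).**

(a) For every distribution $q$ on $n$ bits, some odd circuit on $n$ qubits has $D(q\|p_\theta)\le\log27$.

(b) For odd $n$, every Ising model without fields on a forest is the exact output of $n$ odd gates. If the forest is a matching, gates of order one and three suffice.

Appendix B4 contains the proof. The circuit in (a) may need exponentially many gates.

Matchings give the sharpest contrast. The target is produced by $n$ gates, each of which is in the seed or visible to it. By Theorem 3, the search still loses almost half a bit per qubit at strong coupling.

### B. Blind gates

Gates of even order make the amplitudes complex, and a complex amplitude can change sign without passing through zero.

**Theorem 5 (Detour).**

(a) If a circuit contains the one-body gates and the two-body gates of a spanning tree, then for every target the set of angles with finite divergence is path-connected.

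(b) For every Ising model without fields on a forest, a continuous path with gates of both parities leads from the uniform one-body seed to divergence zero, and the divergence never increases along it.

Appendix B5 contains the proof. Part (a) applies to the Chow-Liu seed of Ref. [4] and to all circuits grown from it. Neither part asserts that greedy training finds the path. For zero-field forests on an odd number of qubits, Theorems 1, 4 and 5 show that the blind gates are needed on the way to the target, although the final circuit can do without them.

### C. Large steps and finite samples

**Theorem 6 (Robustness).** Let $q$ be any distribution.

(a) For any odd circuit, let $\delta$ be the probability under $q$ that $r_\theta(x)\le0$. Then

$$F(q,p_\theta)\le\|\sqrt q\|_Y+2\sqrt{\delta(1-\delta)}.$$

(b) Draw $M$ independent samples from $q$. With probability at least $1-\gamma$, every circuit with at most $m$ gates that is reachable for the empirical distribution has $F(q,p_\theta)\le\|\sqrt q\|_Y+2\sqrt{\delta_0}$, where

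$$\delta_0=\frac2M\Big[mn+2m\log_2(8eM)+\log_2\frac2\gamma\Big].$$

Appendix B6 contains the proof. Consider an Ising target for which Theorem 1 makes $\|\sqrt q\|_Y$ negligible. A seed with angles in $(0,\pi/2)$ has $\delta=0$. By (a), any method that learns the target accurately with odd gates must reverse the sign on nearly half of the probability mass, whatever its loss and optimizer.

Part (b) shows that the obstruction does not depend on exponentially rare strings. With polynomially many gates, polynomially many samples already force the total variation distance of every reachable circuit close to one.

## VI. Conclusion

The one-body seed confines the search to odd gates, and likelihood training along a continuous path then fixes the signs of the amplitudes. The first restriction costs at most $\log27$. Both together cost a divergence linear in $n$ on Ising models of bounded width with $\|J\|^2=\Omega(n)$. For weak interactions, the cost is to leading order the even part of the interaction.

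The floor concerns circuits without hidden qubits and paths of finite KL divergence. The experiments of Ref. [4] use Adam, whose steps may cross the zeros of amplitudes, so we do not claim that the floor accounts for their measured values. The maximum mean discrepancy has no infinite barriers, and noisy scores can admit even gates. It remains open whether large steps alone can reverse as many signs as Theorem 6 requires.

## Appendix A: Weakly interacting complex systems

A *system* has finitely many sites. Site $j$ carries a finite state space and a complex measure $\nu_j$ of total mass one and total variation at most $B$. Each interaction $V_\alpha$ is a complex function of a set $S_\alpha$ of at most $k$ sites. The *strength* of the system is $\max_j\sum_{\alpha:\,j\in S_\alpha}\|V_\alpha\|_\infty$. We write $\nu(\cdot)$ for integration against the product measure and put

$$V=\sum_\alpha V_\alpha,\qquad Z=\nu(e^V),\qquad\langle g\rangle=\frac{\nu(ge^V)}Z,\qquad w_*=\frac1{4(2B)^k}.$$

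**Lemma 3.** If the strength is at most $w_*$, then $Z\ne0$, and $|\langle g\rangle|\le(2B)^\ell\|g\|_\infty$ for every function $g$ of $\ell$ sites.

*Proof.* We use induction on the number of sites. The case of no sites is trivial. Pin a site $j$ to the state $\sigma$, and multiply the interactions containing $j$ by $u\in[0,1]$. The remaining sites form a system of strength at most $w_*$. Its partition function $Z_\sigma(u)$ is therefore nonzero, and

$$|\partial_u\log Z_\sigma(u)|\le(2B)^{k-1}w_*=\frac1{8B}.$$

The value $Z'=Z_\sigma(0)$ does not depend on $\sigma$. Hence $Z_\sigma(1)=Z'e^{a_\sigma}$ with $|a_\sigma|\le1/(8B)$, and

$$|Z/Z'-1|\le B\,(e^{1/(8B)}-1)<1/4.$$

Thus $Z\ne0$. The marginal $\nu_j(\sigma)e^{a_\sigma}Z'/Z$ of site $j$ has total variation at most $\frac43e^{1/8}B\le2B$. To bound $\langle g\rangle$, choose $j$ among the sites of $g$ and apply the induction hypothesis to each pinned system. ∎

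Now let a system on $n$ sites have strength at most $w\le w_*/2$, with every $S_\alpha$ nonempty. Replace $V$ by $tV$. By Lemma 3, $\log Z$ and $\langle g\rangle$ are analytic for $|t|\le w_*/w$, and they are bounded there by $n/4$ and $(2B)^\ell\|g\|_\infty$. Cauchy's estimates give, at $t=1$,

$$\log Z=\nu(V)+\tfrac12[\nu(V^2)-\nu(V)^2]+O(nw^3),\tag{A1}$$

$$\langle g\rangle=\nu(g)+[\nu(gV)-\nu(g)\nu(V)]+O(w^2\|g\|_\infty).\tag{A2}$$

The bracket in Eq. (A2) is $O(w\|g\|_\infty)$. The constants depend only on $B$, $k$ and $\ell$.

**Lemma 4.** Let $k=2$, and let the system have only pair interactions, with $\|V_{ij}\|_\infty\le W_{ij}$. Suppose that $W$ is symmetric, with zero diagonal and row sums at most $w_*$. Then functions $g_i$ of site $i$ with $|g_i|\le1$ satisfy

$$\Big(\sum_{i\ne j}|\langle g_ig_j\rangle-\langle g_i\rangle\langle g_j\rangle|^2\Big)^{1/2}\le60B^4\|W\|_F,$$

where $\|\cdot\|_F$ is the Frobenius norm.

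*Proof.* A *subsystem* consists of a subset $A$ of the sites, the pair interactions within $A$, and at each $i\in A$ a one-site interaction of norm at most $\sum_{l\notin A}W_{il}$. Lemma 3 applies to all subsystems. Let $\Gamma_{ij}$ be the supremum of $|\mathrm{Cov}(f,g)|$ over subsystems containing $i$ and $j$, and over functions $f$ of site $i$ and $g$ of site $j$ that are bounded by one. Then $\Gamma_{jj}\le2B+4B^2\le6B^2$.

Let $i\ne j$. Pin $i$ to $\sigma$ and scale its interactions by $u\in[0,1]$. Up to a constant factor, this gives another subsystem. Let $G(\sigma,u)$ be the expectation of $g$ in it. Then

$$|\partial_uG|=\Big|\sum_l\mathrm{Cov}(V_{il}(\sigma,\cdot),g)\Big|\le\sum_lW_{il}\Gamma_{lj}.$$

Since $G(\sigma,0)$ does not depend on $\sigma$, we have $\mathrm{Cov}(f,g)=\mathrm{Cov}(f,G(\cdot,1)-G(\cdot,0))$. This is a covariance of two functions of site $i$. Hence $\Gamma_{ij}\le6B^2\sum_lW_{il}\Gamma_{lj}$.

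The operator norm of $W$ is at most $w_*=1/(16B^2)$. The off-diagonal part $\Gamma'$ of $\Gamma$ therefore satisfies $\|\Gamma'\|_F\le36B^4\|W\|_F+\frac38\|\Gamma'\|_F$, and the claim follows. ∎

We apply these lemmas to the following *doubled system*. Divide the qubits into blocks $e$, each with a nonnegative unit vector $f_e$. A block is one site, with states $(x,\zeta,x')$ and measure

$$\nu_e(x,\zeta,x')=2^{-|e|}f_e(x)f_e(x')(\mathrm i\zeta)^x(-\mathrm i\zeta)^{x'}.$$

Its total mass is one by Parseval's identity. Its total variation is $(\sum_xf_e(x))^2\le2^{|e|}$. For $f=e^R\prod_ef_e$ with real $R$, and for any function $T(\zeta)$, expanding the square gives

$$\mathbb E_\zeta\big[|\tilde f|^2e^T\big]=\nu\big(e^{R(x)+R(x')+T(\zeta)}\big).\tag{A3}$$

## Appendix B: Proofs

### 1. Proof of Theorem 1

After adjusting $c$, we may assume $w\ge1$. Put $\tau=2^{-10}$ and $\rho=\tau/(4w)$. The coupling between two sets of spins means the sum of the values $|J_{ij}|$ between them.

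*Step 1: weakly coupled blocks.* We construct a set $A$ of spins, divided into blocks, such that each block has coupling at most $2\tau$ to the rest of $A$. We also construct numbers $a_{ij}$ on pairs in $A$ with

$$a_{ij}J_{ij}\ge a_{ij}^2,\qquad\|a\|^2\ge c_1w^{-4}\|J\|^2,\tag{B1}$$

where $c_1>0$ is absolute.

In the *light case*, the pairs with $|J_{ij}|<\tau$ carry at least half of $\|J\|^2$. Keep each spin independently with probability $\rho$. Then discard every kept spin whose coupling to the other kept spins exceeds $2\tau$. Given that both ends of a light pair are kept, Markov's inequality shows that each end is discarded with probability at most $\rho w/\tau=1/4$. The pair thus survives with probability at least $\rho^2/2$. For some outcome $A$, the restriction $a$ of $J$ to $A$ has $\|a\|^2\ge\rho^2\|J\|^2/4$. The blocks are single spins.

Otherwise we are in the *heavy case*. At least $\|J\|^2/(2w^2)$ pairs have $|J_{ij}|\ge\tau$, and each spin lies in at most $w/\tau$ of them. They contain a matching of size at least $\tau\|J\|^2/(4w^3)$. Keep each of its pairs independently with probability $\rho$, and discard those whose coupling to the other kept pairs exceeds $2\tau$. A kept pair is discarded with probability at most $2w\rho/(2\tau)=1/4$. For some outcome, at least a fraction $\rho/2$ of the matching survives. These pairs are the blocks. Put $a_{ij}=\tau\operatorname{sgn}J_{ij}$ on them and $a_{ij}=0$ elsewhere.

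Equation (B1) holds in both cases.

*Step 2: conditioning.* Let $T(\zeta)=\sum_{i<j}a_{ij}\zeta_i\zeta_j$. For a configuration $\xi$ outside $A$, let $f_\xi$ be the square root of the conditional distribution on $A$. Put $M_\xi(t)=\mathbb E_\zeta[|\tilde f_\xi|^2e^{tT}]$. Parseval's identity in the coordinates outside $A$ gives

$$\mathbb E_\zeta\big[|\widetilde{\sqrt q}|^2e^{tT}\big]=\sum_\xi q(\xi)M_\xi(t).$$

For real $t$, the Cauchy-Schwarz inequality then gives

$$\|\sqrt q\|_Y^2\le\mathbb E_\zeta[e^{-tT}]\,\max_\xi M_\xi(t).\tag{B2}$$

*Step 3: the first derivative.* We have $M_\xi(0)=1$. To compute $\mathbb E_\zeta[|\tilde f_\xi|^2\zeta_i\zeta_j]$, condition in the same way on all spins other than $i$ and $j$. What remains is a two-spin Ising model with coupling $J_{ij}$ and normalizing constant $N\le4e^{2w}$. Its square root $f$ satisfies

$$\mathbb E_\zeta[|\tilde f|^2\zeta_i\zeta_j]=2(f_{01}f_{10}-f_{00}f_{11})=-\frac{4\sinh J_{ij}}N.$$

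With Eq. (B1), this gives $M_\xi'(0)\le-e^{-2w}\|a\|^2$.

*Step 4: the remainder.* Write $f_\xi\propto e^R\prod_ef_e$. Here $f_e$ contains the conditional fields and the coupling inside the block $e$, and $R$ is half the interaction between different blocks. By Eq. (A3), $M_\xi(t)=Z(t)/Z(0)$ for a doubled system with $B=4$ and $k=2$. For complex $|t|\le1$, its strength is at most $4\tau=w_*$. By Lemma 3, $G=\log M_\xi$ is analytic on this disk, with

$$G'(t)=\sum_{i<j}a_{ij}\langle\zeta_i\zeta_j\rangle_t.$$

We claim that $|G'(t)|\le C\|a\|^2$ for an absolute constant $C\ge1$.

In the heavy case, each term involves one block. Lemma 3 then gives $|G'|\le8\|a\|^2/\tau$.

In the light case, the map $(x,\zeta,x')\mapsto(x',-\zeta,x)$ preserves the measure and the interactions, so $\langle\zeta_i\rangle_t=0$. The claim follows from the Cauchy-Schwarz inequality and Lemma 4 with $W_{ij}=2|a_{ij}|$.

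The Schwarz lemma now gives $|G'(t)-G'(0)|\le2C\|a\|^2|t|$. Together with Step 3,

$$G(t)\le(-te^{-2w}+Ct^2)\|a\|^2\qquad(0\le t\le1).$$

The same argument applies to the system of uniform spins $\zeta$ with interaction $-tT$, whose first derivative at zero vanishes. It gives $\log\mathbb E_\zeta e^{-tT}\le Ct^2\|a\|^2$.

Taking $t=e^{-2w}/(4C)$ in Eq. (B2) yields $2\log\|\sqrt q\|_Y\le-e^{-4w}\|a\|^2/(8C)$. Equation (B1) and $w^4\le5e^w$ prove the bound on $\|\sqrt q\|_Y$. The other claims follow from Lemma 2. ∎

### 2. Proof of Theorem 2

Let $H_{\rm e}$ and $H_{\rm o}$ be the parts of $H$ with $|S|$ even and odd, and let $Z_q=\mathbb E_{p_0}e^H$. The functions $y^S$ are orthonormal under $p_0$. Equations (A1) and (A2) give, for $1\le|S|\le k$,

$$\log Z_q=L_{\rm even}+L_{\rm odd}+O(nw^3),\qquad\mathbb E_qy^S=K_S+O(w^2).\tag{B3}$$

Since $\sum_S|K_S|\le nw$, the formula for $D(q\|p_0)=\mathbb E_qH-\log Z_q$ follows.

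On one qubit, $\sqrt{p_0}=(\cos\theta,\sin\theta)$ has the transform $e^{\mathrm i\theta\zeta}$. The vector $y\sqrt{p_0}=(-\sin\theta,\cos\theta)$ has the transform $\mathrm i\zeta e^{\mathrm i\theta\zeta}$. Hence

$$\widetilde{y^S\sqrt{p_0}}=(\mathrm i\zeta)^S\,\widetilde{\sqrt{p_0}},\qquad\big|\widetilde{\sqrt{p_0}}\big|=1.\tag{B4}$$

*Lower bound.* Use Eq. (3) with $f=e^R\sqrt{p_0}$ and $R=H_{\rm e}+H_{\rm o}/2$. Then $f^2/q=Z_qe^{H_{\rm e}}$, so

$$\mathbb E_q\log(f^2/q)=3L_{\rm even}+L_{\rm odd}+O(nw^3).\tag{B5}$$

The function $T=\sum_{|S|\text{ even}}K_S(\mathrm i\zeta)^S$ is real. By the Cauchy-Schwarz inequality,

$$\|f\|_Y^2\le\mathbb E_\zeta[e^T]\;\mathbb E_\zeta[|\tilde f|^2e^{-T}].$$

By Eq. (A1), the first factor has logarithm $L_{\rm even}+O(nw^3)$.

For the second factor, use the doubled system with one-qubit blocks, and write $y'=y(x')$. By Eq. (B4) and Parseval's identity, at each site the variables $y$, $y'$ and $\zeta$ have integral zero, and

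$$\nu(y^2)=\nu(y'^2)=\nu(yy')=\nu(\mathrm i\zeta y')=1,\qquad\nu(\mathrm i\zeta y)=\nu((\mathrm i\zeta)^2)=-1.$$

Consider the product of two monomials, each of the form $y^S$, $y'^S$ or, for even $|S|$, $(\mathrm i\zeta)^S$. Its integral is one if the two sets agree and zero otherwise. Thus $V=R(x)+R(x')-T$ has $\nu(V)=0$ and

$$\nu(V^2)=\sum_{|S|\text{ even}}(1+1-1)^2K_S^2+\sum_{|S|\text{ odd}}(\tfrac12+\tfrac12)^2K_S^2.$$

By Eqs. (A1) and (A3), the second factor has logarithm $L_{\rm even}+L_{\rm odd}+O(nw^3)$. Therefore

$$2\log\|f\|_Y\le2L_{\rm even}+L_{\rm odd}+O(nw^3).$$

Subtracting this from Eq. (B5) proves the lower bound.

*Upper bound.* Let $\theta^0$ be the one-body circuit with amplitudes $r_{\theta^0}=\sqrt{p_0}$. Parameterize the odd circuits of order at most $k$ by the real numbers $\kappa_S=2\,\mathrm i^{1-|S|}(\theta_S-\theta_S^0)$. Then

$$\tilde r_\theta=e^V\,\widetilde{\sqrt{p_0}},\qquad V=\frac12\sum_S\kappa_S(\mathrm i\zeta)^S.$$

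For fixed $x$, let $\mu_x$ be the product of the measures $(1-\mathrm i\zeta_jy_j(x))/2$ on $\zeta_j=\pm1$. Each has mass one and total variation at most $\beta^{-1/2}$, and $\mu_x((\mathrm i\zeta)^S)=y^S(x)$. By Eq. (B4),

$$r_\theta(x)=\sqrt{p_0(x)}\;\mu_x(e^V).$$

Assume that $\max_j\sum_{S\ni j}|\kappa_S|=O(w)$. By Lemma 3, no amplitude vanishes on the segment from $0$ to $\kappa$, so the circuit is reachable.

We have $\partial_{\kappa_S}D=-\mathbb E_{x\sim q}\langle(\mathrm i\zeta)^S\rangle_x$, where the bracket refers to the system with measure $\mu_x$. By Eq. (A2),

$$\langle(\mathrm i\zeta)^S\rangle_x=y^S+\frac12\sum_{S'}\kappa_{S'}\big[(-1)^{|S\cap S'|}y^{S\triangle S'}-y^Sy^{S'}\big]+O(w^2).$$

The square bracket vanishes for disjoint $S$ and $S'$. Under $p_0$, its mean is $-2$ if $S'=S$, because $|S|$ is odd, and zero otherwise. By Eq. (A2), its mean under $q$ differs from this by $O(w)$. With Eq. (B3),

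$$\partial_{\kappa_S}D=\kappa_S-K_S+O(w^2).\tag{B6}$$

Integrating along the segment, and using $\sum_S|\kappa_S|=O(nw)$, gives

$$D(q\|p_\theta)=L_{\rm even}+\frac12\sum_{|S|\text{ odd}}(\kappa_S-K_S)^2+O(nw^3).\tag{B7}$$

The choice $\kappa_S=K_S$ completes the proof of (a).

*The algorithm.* Let $C_1w^2$ bound the error in Eq. (B6) whenever $\max_j\sum_{S\ni j}|\kappa_S|\le2(\Delta+1)w$. Put $C=2C_1$, and take $w$ so small that $C_1w^2\le w$. We show by induction that $|\kappa_S|\le2w$ for all $S$, and that every added gate is odd and has $K_S\ne0$. These conditions imply the required bound on $\kappa$.

A gradient step replaces each active $\kappa_S$ by $(1-4\eta)\kappa_S+4\eta(K_S+\epsilon)$ with $|\epsilon|\le C_1w^2$. This preserves $|\kappa_S|\le2w$. An even candidate has score zero, and an odd candidate with $K_S=0$ has score at most $2C_1w^2$. Neither is added, which completes the induction. In particular, every iterate is reachable.

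The set of active gates is eventually constant. From then on, the inactive odd gates have scores at most $Cw^2$, so they have $K_S=O(w^2)$. For the active gates, the recursion gives $\kappa_S-K_S=O(w^2)$ in all late rounds. At most $(\Delta+1)n$ terms of the sum in Eq. (B7) are nonzero, so this sum is $O(nw^4)$. ∎

### 3. Proof of Theorem 3

Take $p_0$ uniform, so that $y_j=-s_j$ and $q=2^{-n/2}\sqrt{p_0}\sum_S(\mathbb E_qy^S)\,y^S$. By Eq. (B4), $|\tilde q|=2^{-n/2}|\lambda|$, where

$$\lambda(\zeta)=\mathbb E_q\prod_j(1+\mathrm i\zeta_jy_j).$$

Odd moments of $q$ vanish, so $\lambda$ is real. We show that it is positive.

For a matching, $\lambda=\prod(1-\zeta_i\zeta_j\tanh J_{ij})>0$, where the product runs over the pairs.

For width at most $1/32$, note that $\lambda$ is a positive multiple of a partition function. Its site measures are $(1+\mathrm i\zeta_jy_j)/2$ on $x_j$, and its interactions are $J_{ij}s_is_j$. Here $B=\sqrt2$ and $w_*=1/32$. By Lemma 3, $\lambda$ does not vanish as $J$ is scaled to zero, where $\lambda=1$. Hence $\lambda>0$.

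In both cases $\|q\|_Y=2^{-n/2}\mathbb E_\zeta\lambda=2^{-n/2}$. Equation (3) with $f=q$ gives $D\ge\mathbb E_q\log q+n\log2$, which is the divergence of the uniform distribution. ∎

### 4. Proof of Theorem 4

(a) In this proof, $x$ and $\zeta$ have $n-1$ coordinates, and $q'$ is the marginal of $q$ on the first $n-1$ bits. Choose signs $\varepsilon_x$ such that

$$g(\zeta)=\sum_x\varepsilon_x\sqrt{q'(x)}\,\zeta^x$$

maximizes $\mathbb E_\zeta\Phi(g)$, where $\Phi(t)=\sqrt{2+t^2}$.

Fix $x$ with $q'(x)>0$. For $u\in[0,2]$, put $g_u=g-u\varepsilon_x\sqrt{q'(x)}\,\zeta^x$ and $P(u)=\mathbb E_\zeta\Phi(g_u)$. We have $\mathbb E_\zeta g_u^2\le1$. The function $\Phi''(t)=2(2+t^2)^{-3/2}$ is convex and decreasing in $t^2$, so Jensen's inequality gives $P''\ge2q'(x)/\sqrt{27}$. By maximality, $P(2)\le P(0)$. Hence $P'(0)\le-2q'(x)/\sqrt{27}$, and

$$|\mathbb E_\zeta[\Phi'(g)\zeta^x]|^2\ge\tfrac4{27}\,q'(x).$$

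The function $v=(g+\mathrm i\sqrt2)/\sqrt{2+g^2}$ has modulus one and real part $\Phi'(g)$. Its coefficients $\hat v(x)=\mathbb E_\zeta[v\zeta^x]$ therefore satisfy $|\hat v(x)|^2\ge4q'(x)/27$.

For a real $\alpha$, define $\varphi(\zeta,1)=\alpha+\arg v(\zeta)$ and $\varphi(-\zeta,-1)=-\varphi(\zeta,1)$. This is the phase function of an odd circuit on $n$ qubits. By Eq. (1), its amplitudes are

$$\psi(x,x_n)=\tfrac12\Big[e^{\mathrm i\alpha}\hat v(x)+(-1)^{|x|+x_n}e^{-\mathrm i\alpha}\overline{\hat v(x)}\Big].$$

Thus $p(x,x_n)$ equals $|\hat v(x)|^2$ times the squared cosine or sine of $\alpha+\arg\hat v(x)$. For uniform $\alpha$, the logarithm of this factor has mean $-\log4$. The mean divergence is therefore at most $\mathbb E_q\log(27q/q')\le\log27$, and some $\alpha$ meets this bound.

(b) Extend the forest to a rooted spanning tree with edges of coupling zero. For an edge $e$, let $g_e$ be the set of vertices below it. A sample of $q$ has the form

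$$b_01^n\oplus\bigoplus_eb_eg_e.$$

The bits are independent, $b_0$ is uniform, and $b_e=1$ with probability $1/(1+e^{2J_e})$. The $n$ generators are linearly independent, so an IQP circuit with these gates produces $q$.

Since $b_0$ is uniform, replacing $g_e$ by $g_e\oplus1^n$ changes neither the distribution nor the linear independence. For odd $n$, we can thereby make every generator odd.

For a matching, fix an unmatched spin $l$. Give each unmatched spin a one-body gate at angle $\pi/4$. For each pair $\{i,j\}$, use $e_i\oplus e_j\oplus e_l$ at angle $\pi/4$, and $e_j$ with $\sin^2\theta=1/(1+e^{2J_{ij}})$. These $n$ generators are independent, and their output is $q$. ∎

### 5. Proof of Theorem 5

(a) Let $\mathcal G$ be the set of generators. A *relation* is a subset of $\mathcal G$ with sum zero. For every $g\in\mathcal G$ with $|g|\ge2$, the set $\{g\}\cup\{e_j:j\in g\}$ is a minimal relation.

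Suppose that a subset $\mathcal G_1\subseteq\mathcal G$ meets every relation in a relation. Then each minimal relation lies inside or outside $\mathcal G_1$. The tree edges link all one-body gates, so $\mathcal G_1$ is empty or equals $\mathcal G$.

Fix $x$. Where no $\cos\theta_g$ vanishes, $\psi_\theta(x)$ is a nonzero multiple of

$$Q_x(t)=\sum_{I\subseteq\mathcal G:\ \bigoplus I=x}\mathrm i^{|I|}\prod_{g\in I}t_g,\qquad t_g=\tan\theta_g.$$

The sets $I$ form a coset of the space of relations. A tree edge gives a relation of size three, so $Q_x$ has both real and imaginary coefficients.

Suppose that the real and imaginary parts of $Q_x$ have a nonconstant real common factor $f$, and write $Q_x=ff'$. Since $Q_x$ has degree at most one in each variable, $f$ and $f'$ involve disjoint sets of variables. The coset is then a Cartesian product over the variables $\mathcal G_1$ of $f$ and the remaining variables. So is the space of relations, which is its translate. Hence $\mathcal G_1=\mathcal G$ and $f'$ is constant. All coefficients of $Q_x$ are then real multiples of one number, a contradiction.

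The real and imaginary parts are thus coprime, and their common real zero set has codimension at least two. Shifting $\theta_g$ by $\pi/2$ replaces $x$ by $x\oplus g$ up to a phase, so the same holds where some cosines vanish. The divergence is infinite only on a finite union of these zero sets. A closed real analytic set of codimension at least two has a path-connected complement.

(b) Suppose that the gates of a basis of $\mathbb F_2^n$ have angle $\pi/4$ and all other gates have angle zero. The output is then uniform.

For two basis elements $g,g'$, consider the gates $g$, $g'$ and $g\oplus g'$. In the coordinates of the basis, they form a two-qubit circuit. By Eq. (1), the three nontrivial Fourier coefficients of its output are the pairwise products of the three values $\cos2\theta$. The output therefore stays uniform as long as two of the angles equal $\pi/4$.

We can thus turn $g\oplus g'$ up to $\pi/4$ and then turn $g'$ down to zero, without changing the loss. These exchanges connect all bases, so we can reach the basis $\{1^n\}\cup\{g_e\}$ of Appendix B4. There the divergence is a sum of one-bit divergences. Moving each angle monotonically to its target value in $(0,\pi/2)$ decreases it to zero. ∎

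### 6. Proof of Theorem 6

(a) Let $\sigma(x)=1$ if $r_\theta(x)>0$ and $\sigma(x)=-1$ otherwise. Then $F=\sum_x\sigma\sqrt q\,r_\theta$. Decompose $\sigma\sqrt q=(1-2\delta)\sqrt q+v$, where $v$ is orthogonal to $\sqrt q$ and $\|v\|_2^2=4\delta(1-\delta)$. Apply Eq. (2) to the first term and the Cauchy-Schwarz inequality to the second.

(b) We use two published results.

- A family of $N\ge\ell$ real polynomials of degree at most $d$ in $\ell$ variables takes at most $(8edN/\ell)^\ell$ sign patterns in $\{-,0,+\}^N$ [17, 18].
- Let a class of sets induce at most $\Pi$ subsets on any $2M$ points, and let $M\delta_0\ge8$. The probability that some set of measure greater than $\delta_0$ contains none of $M$ independent samples is at most $2\Pi\,2^{-\delta_0M/2}$ [19].

We may assume $M\ge m$, since otherwise $\delta_0>1$. Consider the sets $\{x:r_\theta(x)\le0\}$ of odd circuits with at most $m$ gates. There are at most $2^{mn}$ lists of $m$ generators. For each list, $r_\theta(x)$ is a real polynomial of degree at most $m$ in the $2m$ sines and cosines of the angles. We can therefore take $\Pi=2^{mn}(8eM)^{2m}$.

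Our choice of $\delta_0$ gives $M\delta_0\ge8$ and $2\Pi\,2^{-\delta_0M/2}=\gamma$. By Lemma 1, a circuit reachable for the empirical distribution can be taken positive on all samples. With probability at least $1-\gamma$, all such circuits have $\delta\le\delta_0$, and part (a) applies. ∎
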